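\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\ii}{\mathrm{i}}

\title{Nearly linear time sampling of well-conditioned $G$-Wishart posteriors on sparse graphs through CONCORD mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
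\maketitle

\begin{abstract}
Generalized likelihoods such as CONCORD make Bayesian graphical modeling fast by giving up the determinant and positive definiteness. We show that both can be retained, to any prescribed accuracy, when the posterior is well conditioned. On matrices with eigenvalues in a known interval $[\sigma/\kappa,\sigma]$, the Gaussian likelihood agrees up to a factor $e^{\pm\epsilon}$ with a strongly log-concave mixture of CONCORD-type quadratic likelihoods. Fix any graph on $p$ vertices with degrees below $d$, and suppose that the $G$-Wishart posterior from $n$ observations, under a prior of bounded shape, gives this spectral interval probability at least $1-\epsilon/\kappa^2$. Then the resulting Gibbs sampler mixes in $\mathrm{poly}\{\kappa,\log(np/\epsilon)\}$ iterations from a cold start. It returns a draw within total variation distance $O(\epsilon)$ of the exact posterior in $npd\cdot\mathrm{poly}\{\kappa,\log(np/\epsilon)\}$ arithmetic operations, with no determinant, inverse or factorization. For bounded $d$ and $\kappa$, this is nearly linear in the size of the data. Under the same condition, ratios of normalizing constants of neighboring graphs can be estimated in time nearly linear in $p$. We verify the condition for $n\gtrsim d^2\log(p/\epsilon)$ when the covariance matrix and the inverse Fisher information have bounded row sums and the precision matrix has bounded norm. The mixing bounds concern a given graph, not the search over graphs.
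\end{abstract}

\section{Introduction}

Gaussian graphical models describe the dependence among $p$ variables through the zeros of a precision matrix $\Omega$. They are used on their own and inside larger hierarchical models, for example to guide variable selection by a brain or gene network. In such applications $p$ often far exceeds the sample size $n$, and the network is sparse. The main obstacle to Bayesian inference is then computational, because the factor $\det(\Omega)^{n/2}$ and the constraint $\Omega\succ0$ couple all entries of $\Omega$.

This obstacle is present even when the graph $G$ is given. The conjugate posterior is the $G$-Wishart distribution \citep{roverato}. Its samplers for nondecomposable graphs work with a Cholesky factor or a dense covariance matrix \citep{dobra,wangli,lenkoski}, and the exactness of the last of these has been disputed \citep{tjelmeland}. Columnwise samplers for spike and slab priors also use dense linear algebra \citep{wang,sulem}. Sparsity does not remove this cost, since most sparse graphs have quadratic fill-in under every elimination order \citep{lipton}. The normalizing constant is the subject of a separate literature \citep{atay,uhler,mohammadi}, and its difficulty continues to motivate new priors \citep{gehrmann}. General results on log-concave sampling help only in part. Coordinatewise Gibbs sampling of a well-conditioned target needs a nearly linear number of updates \citep{ascolani}, but here each update involves a linear system, which leads to a cost of order $p^2$ with iterative solvers. The high-accuracy sampler of \citet{altschuler} uses a number of gradients proportional to the square root of the dimension.

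A different approach is to change the likelihood. The CONCORD generalized likelihood of \citet{khare} is built on the quadratic form $\tr(\Omega^2S)$, where $S$ is the sample covariance matrix, and it admits very cheap entrywise Gibbs updates \citep{jalali}; see \citet{raha} for recent work in this direction. \citet{caolee} used it for joint variable and graph selection in probit regression. The resulting draws do not come from the posterior of the Gaussian model and need not be positive definite. Cao and Lee closed their paper by asking whether positive definiteness can be restored without losing the speed.

In this paper, we show that for well-conditioned posteriors one can restore both positive definiteness and the Gaussian likelihood. We introduce $n\cdot\mathrm{poly}\{\kappa,\log(np/\epsilon)\}$ latent Gaussian vectors, where $\kappa$ bounds the condition number of posterior draws and $\epsilon$ is the accuracy. Given these vectors, the likelihood is a CONCORD-type quadratic. Our main theorem states that, for a given graph with degrees below $d$, the Gibbs sampler produces an $O(\epsilon)$-accurate posterior draw in
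\[
npd\cdot\mathrm{poly}\{\kappa,\log(np/\epsilon)\}
\]
operations, including burn-in. Up to the last factor, this is the usual cost of forming the sufficient statistic. The graph need not be decomposable or have small separators. To our knowledge, this is the first guarantee for $G$-Wishart sampling on general bounded-degree graphs that is nearly linear in $p$. We also obtain algorithms for Bayes factors and normalizing constants, and we give sufficient conditions for the required conditioning in a range where $n$ is logarithmic in $p$.

The idea of replacing a positive power of a determinant by Gaussian fields attached to the complex roots of a polynomial is the multiboson method of \citet{luscher} in lattice field theory. A related auxiliary variable was used for hyperparameters of Gaussian fields by \citet{ellam}. We know of no mixing theorem for the multiboson method, and ours needs two new ingredients. The first is a representation that is strongly log-concave on all symmetric matrices, including indefinite ones. A polynomial alone cannot provide this, because its logarithm is concave near infinity. The second is an entropy contraction inequality for the augmented model, whose joint density is not log-concave. Its proof is in the spirit of the two-scale method of \citet{grunewald}, and its conclusion parallels that of \citet{chen} for the proximal sampler. A spectral gap would not suffice here, as it loses a factor $p$ from a cold start.

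Section \ref{sec:model} describes the model and the augmentation, and Section \ref{sec:comp} gives the sampler. The results are stated in Section \ref{sec:theory}, their limitations are discussed in Section \ref{sec:disc}, and all proofs are in Appendix \ref{sec:proofs}.

\section{Model Specification}\label{sec:model}

\subsection{Gaussian likelihood with a positive definite prior}

Let $G$ be a graph on $p\ge2$ vertices with $|G|$ edges, and let $d$ be one plus its maximum degree. Write $\bbM_G$ for the symmetric matrices $\Omega=(\omega_{jk})$ whose off-diagonal entries vanish outside $G$. This space has dimension $N=p+|G|\le pd$. For $\nu\ge1$, a symmetric matrix $D$ and numbers $\lambda_{jk}\ge0$, define
\begin{equation}\label{target}
h_G(\Omega)=\det(\Omega)^{\nu/2}I(\Omega\succ0)\exp\Big\{-\frac12\tr(D\Omega)-\frac12\sum_{j<k}\lambda_{jk}\omega_{jk}^2\Big\},\qquad \Omega\in\bbM_G .
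\end{equation}
Our targets are $Z_G=\int h_G$ and $\pi_G=h_G/Z_G$. When all $\lambda_{jk}=0$, $\pi_G$ is the $G$-Wishart distribution $W_G(\nu+2,D)$.

Consider the model $X_1,\ldots,X_n\overset{i.i.d.}{\sim}N_p(0,\Omega^{-1})$, and let $S=n^{-1}\sum_iX_iX_i^T$. The posterior has the form \eqref{target}, with
\begin{equation}\label{posterior}
\nu=\nu_0+n,\qquad D=D_0+nS,
\end{equation}
in two standard cases. One is the prior $W_G(\nu_0+2,D_0)$. The other has $N(0,1/\lambda_{jk})$ slabs on the edges and ${\rm Exp}(\lambda_j)$ priors on the diagonal, restricted to $\Omega\succ0$; here $\nu_0=0$ and $D_0=2\diag(\lambda_j)$.

\subsection{Joint variable and graph selection}

\citet{caolee} add a probit response with coefficients $\beta$ and inclusion indicators $\gamma$. Edges have prior inclusion probability $q$, and a factor $\exp(b\gamma^TG\gamma)$ links $\gamma$ to the adjacency matrix of $G$. Suppose that their generalized likelihood is replaced by the Gaussian one, that the joint prior is restricted to $\Omega\succ0$ and to a family of graphs $\calG$, and that $\lambda_j,\lambda_{jk}$ are fixed. The joint posterior is then
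\begin{equation}\label{joint}
\pi(\beta,\gamma,G,\Omega\mid Y,X)\propto w(\beta,\gamma,G)\,h_G(\Omega),\qquad G\in\calG,
\end{equation}
where $w$ collects the factors that do not involve $\Omega$. Thus the covariate model contributes to the posterior odds of graphs through the ratios $Z_G/Z_{G'}$.

\subsection{CONCORD mixtures}

Fix a condition number $\kappa\ge2$ and an accuracy $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small absolute constant. With a large absolute constant $C_0$, put
\[
\ell=\log(\kappa\nu p/\epsilon),\qquad L=\lceil4\kappa\nu\rceil,\qquad R=\lceil C_0\kappa\ell^2\rceil,\qquad M=LR^2 .
\]
Lemma \ref{lem:scalar} constructs two real numbers $\alpha_0,\alpha_1$ and $R^2$ points in the upper half plane. We repeat each point $L$ times and list the result as $z_i=\mu_i+\ii\tau_i$, $1\le i\le M$. For latent vectors $\Xi=(\xi_1,\ldots,\xi_M)\in\bbR^{p\times M}$, define
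\begin{equation}\label{mixture}
\calL(\Omega,\Xi)=(2\pi)^{-pM/2}\exp\Big[-\frac12\sum_{i=1}^M\big\{\|(\Omega-\mu_iI)\xi_i\|^2+\tau_i^2\|\xi_i\|^2\big\}-\frac L2\tr(\Omega^2+\alpha_1\Omega+\alpha_0I)\Big]
\end{equation}
and $\calL(\Omega)=\int\calL(\Omega,\Xi)\,d\Xi$.

The \emph{augmented model} replaces $\det(\Omega)^{\nu/2}I(\Omega\succ0)$ in \eqref{target} by $\calL(\Omega,\Xi)$. It places no constraint on $\Omega\in\bbM_G$. We write $\tilde h_G$, $\tilde Z_G$ and $\tilde\pi_G$ for the counterparts of $h_G$, $Z_G$ and $\pi_G$ after $\Xi$ is integrated out. The construction is designed for eigenvalues in $[1/\kappa,1]$. For eigenvalues in $[\sigma/\kappa,\sigma]$, it is applied to $\Omega/\sigma$, whose law has parameters $\nu$, $\sigma D$ and $\sigma^2\lambda_{jk}$.

\section{Posterior Computation}\label{sec:comp}

Given $\Xi$, the augmented density of $\Omega$ is proportional to
\begin{equation}\label{quadratic}
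\exp\Big\{-\frac12\tr(\Omega^2A)+\tr(\Omega B)-\frac12\sum_{j<k}\lambda_{jk}\omega_{jk}^2\Big\},
\end{equation}
where
\[
A=LI+\sum_{i}\xi_i\xi_i^T,\qquad B=\sum_i\mu_i\xi_i\xi_i^T-\frac12(L\alpha_1I+D).
\]
This is the CONCORD kernel with $A$ in place of $nS$ and a linear term in place of $n\sum_j\log\omega_{jj}$. The latent vectors therefore do for the determinant what the variables of \citet{albert} do for the probit link.

\subsection{Gibbs sampler}

Draw the initial state from the Gaussian density on $\bbM_G$ proportional to $\exp\{-\Lambda\tr(\Omega^2)\}$, where $\Lambda$ is a sufficiently large absolute multiple of $\kappa^2\nu$. The \emph{two-block sampler} alternates the following steps.
\begin{itemize}
\item For $1\le i\le M$, draw $\xi_i\sim N_p(0,V_i)$ independently, where $V_i=\{(\Omega-\mu_iI)^2+\tau_i^2I\}^{-1}$.
\item Draw $\Omega\in\bbM_G$ from the Gaussian distribution \eqref{quadratic}.
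\end{itemize}
The \emph{entrywise sampler} carries out each of these Gaussian draws by a fixed number of scalar Gibbs updates, started at zero.
\begin{itemize}
\item For $\xi_i$, choose a coordinate $j$ with probability proportional to $(V_i^{-1})_{jj}$ and redraw it from its normal conditional.
\item For $\Omega$, choose a free entry $\omega_{jk}$ uniformly and redraw it from $N(b_{jk}/a_{jk},1/a_{jk})$, where
\begin{align*}
a_{jj}&=A_{jj},& b_{jj}&=B_{jj}-\sum_{l\ne j}\omega_{jl}A_{lj},\\
a_{jk}&=A_{jj}+A_{kk}+\lambda_{jk},& b_{jk}&=2B_{jk}-\sum_{l\ne k}\omega_{jl}A_{lk}-\sum_{l\ne j}\omega_{kl}A_{lj}\qquad(j<k).
\end{align*}
\end{itemize}
The matrices $A$ and $B$ are never formed. If $\Xi$ and $\Omega\Xi$ are stored, an update of an entry of $\Xi$ costs $O(d+\log p)$ operations, and an update of an entry of $\Omega$ costs $O(M)$.

\begin{remark}\label{rem:joint}
In the augmented version of \eqref{joint}, the conditional odds of including the edge $jk$, with $\omega_{jk}$ integrated out, are
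\[
\frac q{1-q}\Big(\frac{\lambda_{jk}}{a_{jk}}\Big)^{1/2}\exp\Big(\frac{b_{jk}^2}{2a_{jk}}+2b\gamma_j\gamma_k\Big),
\]
provided that both graphs belong to $\calG$. The updates of $\beta$ and $\gamma$ are unaffected. Hence the sampler of \citet{caolee} keeps its closed form, with one additional scan over $\Xi$. The diagonal entries now have normal conditionals, so they need not be replaced by their modes.
\end{remark}

\section{Theoretical Properties}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry. Gradients and Hessians refer to the Frobenius inner product, and $P_G$ is the orthogonal projection onto $\bbM_G$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while $c_K$ and $C_K$ may depend on $K$.

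An operation is a real arithmetic operation, a comparison, an evaluation of an elementary function, or a scalar uniform or normal draw. The $O(\kappa^2\ell^4)$ constants in \eqref{mixture} depend only on $(\nu,p,\kappa,\epsilon)$, and not on the graph or the data. We regard them as tabulated and do not count the cost of computing the table.

\medskip
\noindent{\bf Condition (A1)} (Conditioning of the target) $Z_G<\infty$, and for known $\sigma>0$ and $\kappa\ge2$ we have $\sigma^2\lambda_{jk}\le\nu$ for all $j<k$ and
\[
\pi_G\big\{\spec(\Omega)\subset[\sigma/\kappa,\sigma]\big\}\ge1-\epsilon/\kappa^2 .
\]

\noindent{\bf Condition (A2)} (A stable center) There are $K\ge1$ and a positive definite $\Omega_0\in\bbM_G$, with inverse $\Sigma_0$, such that $\|\Omega_0\|\le K$, $\|\Sigma_0\|_\infty\le K$ and
\[
\|H\|_{\max}\le K\|P_G(\Sigma_0H\Sigma_0)\|_{\max}\quad\text{for all }H\in\bbM_G .
\]

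Condition (A1) is the only assumption of the computational results. It is the posterior counterpart of the usual bounded eigenvalue condition, and it says nothing about how the data were generated. Condition (A2) is used only to verify (A1). It bounds the two row sum constants of \citet{ravikumar}, but includes neither their incoherence condition nor a lower bound on edge strengths. For example, it holds on every graph with $K=9/2$ if $\|\Omega_0-I\|_\infty\le1/4$. Indeed, in that case $\|\Sigma_0-I\|_\infty\le1/3$, so that $\|\Sigma_0H\Sigma_0-H\|_{\max}\le\frac79\|H\|_{\max}$.

The first theorem needs neither condition.

\begin{theorem}[Mixture representation of the Gaussian likelihood]\label{thm:rep}
The mixture \eqref{mixture} uses $M\le C\nu\kappa^3\ell^4$ latent vectors and has the following properties.
\begin{enumerate}
\item[(i)] If $\spec(\Omega)\subset[1/(2\kappa),2]$, then $e^{-\epsilon}\le\calL(\Omega)/\det(\Omega)^{\nu/2}\le e^{\epsilon}$.
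\item[(ii)] At every symmetric $\Omega$, the Hessian of $-\log\calL(\Omega)$ has all eigenvalues in $[\nu/20,C\kappa^2\nu]$.
\end{enumerate}
\end{theorem}

Our main result bounds the entire cost of one draw.

\begin{theorem}[Rapid mixing and total cost]\label{thm:main}
Suppose condition (A1) holds.
\begin{enumerate}
\item[(i)] After $C\kappa^4\ell^6$ or more iterations of the two-block sampler, the law of $\Omega$ is within total variation distance $C\epsilon$ of $\pi_G$.
\item[(ii)] The entrywise sampler, with loop lengths depending only on $(\nu,p,d,\kappa,\epsilon)$, attains the same accuracy in at most $\nu pd\,(\kappa\ell)^C$ operations.
\end{enumerate}
\end{theorem}

In particular, the output is positive definite with probability at least $1-C\epsilon$, although the algorithm never checks this. The next theorem concerns the quantities needed to compare graphs.

\begin{theorem}[Bayes factors and normalizing constants]\label{thm:const}
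Suppose condition (A1) holds for $G$. With probability at least $3/4$, $Z_G$ can be estimated to relative error $C\epsilon$ in $\nu^2p^2d\,\epsilon^{-2}(\kappa\ell)^C$ operations.

Suppose in addition that (A1) holds, with the same parameters, for a graph $G'$ that differs from $G$ in $k\ge1$ edges, and let $d$ exceed the degrees of both graphs. With probability at least $3/4$, $Z_G/Z_{G'}$ can be estimated to relative error $C\epsilon$ in $k\nu^2pd\,\epsilon^{-2}(\kappa\ell)^C$ operations.
\end{theorem}

When $p\gg\nu$, condition (A1) cannot be deduced from contraction in the Frobenius norm. We therefore prove it directly.

\begin{theorem}[Spectral concentration]\label{thm:spec}
\begin{enumerate}
\item[(i)] If $D=\nu I$, all $\lambda_{jk}=0$ and $\nu\ge C\{d+\log(p/\epsilon)\}$, then (A1) holds with $\sigma=2$ and $\kappa=4$.
\item[(ii)] Suppose (A2) holds, $\lambda_{jk}\le K$, $\|P_G(D/\nu-\Sigma_0)\|_{\max}\le c_K/d$ and $\nu\ge C_Kd\{d+\log(p/\epsilon)\}$. Then (A1) holds with $\sigma=2K$ and $\kappa=4K^2$.
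\end{enumerate}
\end{theorem}

After rescaling the variables, part (i) applies to every $G$-Wishart distribution with diagonal $D$ and sufficiently large shape. Part (ii) gives the following statement for posteriors.

\begin{corollary}[Posterior sampling in nearly linear time]\label{cor:post}
Let $X_1,\ldots,X_n\overset{i.i.d.}{\sim}N_p(0,\Sigma_*)$, and suppose (A2) holds with $P_G\Sigma_0=P_G\Sigma_*$. Consider \eqref{posterior} with $0\le\nu_0\le K$, $\|D_0\|_{\max}\le K$ and $\lambda_{jk}\le K$. If $n\ge C_Kd^2\log(p/\epsilon)$, then the following holds with probability at least $1-\epsilon$ over the data. Starting from the raw data, the entrywise sampler returns a draw within total variation distance $C\epsilon$ of the exact posterior $\pi_G$ in at most $C_K\,npd\log^C(np/\epsilon)$ operations.
\end{corollary}

If $G$ contains the true graph, then $\Omega_0$ in this corollary is the true precision matrix. Otherwise it is the Kullback--Leibler projection of the truth onto the model. Finally, we return to joint selection.

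\begin{corollary}[Accuracy of the joint sampler]\label{cor:joint}
Suppose (A1) holds with the same $\sigma$ and $\kappa$ for every $G\in\calG$. Then the sampler in Remark \ref{rem:joint} leaves invariant a distribution whose $(\beta,\gamma,G,\Omega)$ marginal is within total variation distance $C\epsilon$ of the exact posterior \eqref{joint}.

The assumption holds with probability at least $1-\epsilon$, and with absolute constants $\sigma$ and $\kappa$, in the following case: $\calG$ consists of all graphs with degrees below $d$, the covariates are i.i.d.\ $N_p(0,\Sigma_*)$ with $\|\Sigma_*-I\|_\infty\le1/6$, all $\lambda_j,\lambda_{jk}\le2$, and $n\ge Cd^2\log(p/\epsilon)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For a well-conditioned posterior on a graph of bounded degree, the determinant and the positive definiteness constraint add only logarithmic factors to the cost of reading the data. In this regime, entrywise quadratic updates can target the Gaussian posterior itself, which gives a positive answer to the question of \citet{caolee} at the level of computational complexity.

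The results have three limitations. First, the mixing theorem is for a given graph. Corollary \ref{cor:joint} identifies the target of the joint sampler, but does not bound the time it takes to move between graphs. Second, the cost is nearly linear only when $\kappa$ is at most polylogarithmic. Posteriors under the common prior $W_G(3,I)$ are covered under the assumptions of Corollary \ref{cor:post}. Draws from that prior itself are not, since their condition number grows as a power of $p$ already on the empty graph. Third, the powers of $\kappa$ and $\ell$ produced by the proofs are large, and we make no claim about running times at practical sample sizes. It would be useful to find more economical choices of the points $z_i$ that preserve log-concavity.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation.}
When (A1) is assumed, we rescale so that $\sigma=1$. We identify $\Omega\in\bbM_G$ with its orthonormal coordinates $u=(u_e)\in\bbR^N$, namely $\omega_{jj}$ and $\sqrt2\omega_{jk}$. This changes normalizing constants by the known factor $2^{|G|/2}$. Put $U=-\log\tilde h_G$ and $\rho=\nu/20$. Let $P_\Omega=\bigotimes_iN_p(0,V_i)$ be the conditional law of $\Xi$. Lemma \ref{lem:scalar}(c) gives, for every symmetric $\Omega$,
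\begin{equation}\label{latent}
\tau_i\ge c/R,\qquad|\mu_i|\le CR^2\tau_i,\qquad\sum_{i=1}^MV_i\preceq CM\,I .
\end{equation}

\noindent{\bf Facts on log-concave measures.}
Let $\pi\propto e^{-V}$ be a probability measure on a convex subset of $\bbR^k$, with $\nabla^2V\succeq\rho I$ for some $\rho>0$. We use the following standard results \citep{bakry,bobkov,brascamp}.
\begin{enumerate}
\item[(F1)] $\KL(\mu\|\pi)\le(2\rho)^{-1}\bbE_\mu\|\nabla\log(d\mu/d\pi)\|^2$. The constant at most doubles if $\pi$ is reweighted by a function with values in $[1/2,1]$.
\item[(F2)] $\Var_\pi f\le\rho^{-1}\bbE_\pi\|\nabla f\|^2$. If $f$ is $1$-Lipschitz, then $\pi(f\ge\bbE_\pi f+r)\le e^{-\rho r^2/2}$.
\item[(F3)] Every $\mu$ has a coupling $(x,x')$ with $\pi$ such that $\bbE\|x-x'\|^2\le2\KL(\mu\|\pi)/\rho$.
\item[(F4)] Suppose that the domain is $\bbR^k$ and that also $\nabla^2V\preceq\Lambda I$. Then marginals of $\pi$ satisfy the same two Hessian bounds. If $x_*$ minimizes $V$ and $\Delta=V(0)-V(x_*)$, then
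\[
\bbE\|x-x_*\|^2\le k/\rho,\qquad\rho\|x_*\|^2\le2\Delta,\qquad\|\nabla V(0)\|^2\le2\Lambda\Delta,\qquad\Delta\le\tfrac\Lambda2\bbE\|x\|^2 .
\]
\end{enumerate}
For the last inequality, add $V(0)\le V(x)-\langle\nabla V(x),x\rangle+\Lambda\|x\|^2/2$ and $V(x)\le V(x_*)+\langle\nabla V(x),x-x_*\rangle$, and use $\bbE\nabla V=0$.

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Gaussian integration gives $\calL(\Omega)=\exp\{-\frac L2\tr v(\Omega)\}$, with $v$ as in Lemma \ref{lem:scalar}. By part (a) of that lemma, the logarithm of the ratio in (i) is at most $Lpe^{-2\ell}/2\le\epsilon$ in absolute value.

In an eigenbasis of $\Omega$, with eigenvalues $t_1,\ldots,t_p$, the second derivative of $\tr v(\Omega)$ in the direction $H$ is
\[
\sum_{j,k}\frac{v'(t_j)-v'(t_k)}{t_j-t_k}H_{jk}^2,
\]
where the quotient means $v''(t_j)$ if $t_j=t_k$. Each quotient lies between $\inf v''$ and $\sup v''$, so (ii) follows from Lemma \ref{lem:scalar}(b).
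\end{proof}

Under (A1), Theorem \ref{thm:rep} and $\lambda_{jk}\le\nu$ show that $\rho I\preceq\nabla^2U\preceq\Lambda I$ with $\Lambda=C\kappa^2\nu$. This fixes the constant $\Lambda$ in Section \ref{sec:comp}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove a slightly more general claim, which is needed for Theorem \ref{thm:const}. For arbitrary weights $s_e\ge0$, multiply the augmented density and the initial density by $\exp(-\frac12\sum_es_eu_e^2)$. Denote the resulting marginal of $\Omega$ by $\tilde\pi^s\propto e^{-U_s}$. Let $\eta\in(0,1/2)$ and $\ell'=\ell+\log(1/\eta)$.

\emph{Claim.} The two-block sampler is within $\eta$ of $\tilde\pi^s$ after $C\kappa^4\ell'^6$ iterations, and the entrywise sampler is within $\eta$ of $\tilde\pi^s$ after $\nu pd(\kappa\ell')^C$ operations.

The theorem follows from the claim with $s=0$ and $\eta=\epsilon$, together with Lemma \ref{lem:transfer}(a). By Lemma \ref{lem:transfer}(b), we have $d\le C\Lambda$ and $\Delta:=U(0)-\min U\le C\Lambda p$.

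\emph{Step 1: the initial law.}
By smoothness and (F4),
\[
U(u)\le U(0)+\frac{\|\nabla U(0)\|^2}{2\Lambda}+\Lambda\|u\|^2\le\min U+2\Delta+\Lambda\|u\|^2 .
\]
Since $\min U_s\ge\min U$, strong convexity gives $\int e^{-U_s}\le e^{-\min U}\prod_e\{2\pi/(\rho+s_e)\}^{1/2}$. The initial law has independent centered coordinates with precisions $2\Lambda+s_e$. Its density relative to $\tilde\pi^s$ is therefore at most $e^{K_0}$, where
\[
K_0=2\Delta+\frac N2\log(2\Lambda/\rho)\le C\kappa^2\nu p\,\ell .
\]
As $\tilde\pi^s$ is invariant, the same bound holds for every iterate of the two-block sampler.

\emph{Step 2: a typical set for the latent vectors.}
Let $\Xi_{[j]}$ consist of the at most $d$ rows of $\Xi$ indexed by $j$ and its neighbors. Define
\begin{equation}\label{goodset}
\calC=\Big\{\Xi:\max_j\|\Xi_{[j]}\|^2\le\Gamma\Big\}.
\end{equation}
Fix any $\Omega$ and a unit vector $a$. Under $P_\Omega$, the entries of $a^T\Xi_{[j]}$ are independent centered normal variables. By \eqref{latent}, their variances are at most $CR^2$ and sum to at most $CM$. Gaussian concentration gives $\|a^T\Xi_{[j]}\|\le C\sqrt M+CR\sqrt r$ with probability at least $1-e^{-r}$. Take a union bound over $j$ and over a $1/2$-net of the unit sphere with at most $5^d$ points. For any $C_1\ge1$, the choice $\Gamma=CR^2(L+d+C_1\ell')$ then yields
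\[
\sup_\Omega P_\Omega(\calC^c)\le e^{-C_1\ell'},\qquad\Gamma/\rho\le CC_1\kappa^4\ell'^5 .
\]

\emph{Step 3: mixing.}
Consider the two-block sampler for the augmented law conditioned on $\Xi\in\calC$, and let $\pi^\circ$ be the $\Omega$-marginal of that law. The initial divergence from $\pi^\circ$ is at most $K_0+\log2$. By Lemma \ref{lem:entropy} and Pinsker's inequality, this chain is within $\eta/4$ of $\pi^\circ$ after $T\le CC_1\kappa^4\ell'^6$ iterations.

The conditioned and unconditioned chains can be coupled to agree for $T$ iterations, except with probability $Te^{-C_1\ell'}$. Also, $\pi^\circ$ is within $e^{-C_1\ell'}$ of $\tilde\pi^s$. We have $T\le CC_1e^{10\ell'}$ and $\eta\ge e^{-\ell'}$, so a large absolute $C_1$ makes $(T+1)e^{-C_1\ell'}\le\eta/4$. Thus the two-block sampler is within $\eta/2$ of $\tilde\pi^s$ at time $T$, and hence at all later times.

\emph{Step 4: bounds along the trajectory.}
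Except with probability $\eta/4$, the first $T$ iterations of the two-block sampler satisfy
\begin{equation}\label{trajectory}
\Xi\in\calC,\qquad\|\Omega\|_F^2\le C\kappa^2p\,\ell',\qquad\|P_GB\|_F\le e^{C\ell'} .
\end{equation}
The first statement follows from Step 2, after increasing $C_1$ if necessary. For the second, note that $U_s(0)-\min U_s\le\Delta$. Hence (F4) gives $\bbE_{\tilde\pi^s}\|u\|\le\sqrt{2\Delta/\rho}+\sqrt{N/\rho}\le C\kappa\sqrt p$. By Step 1 and (F2), the norm of any iterate exceeds this bound by $r$ with probability at most $e^{K_0-\rho r^2/2}$, and we take $r^2=2(K_0+C\ell')/\rho$. For the third statement, $\nabla U(0)=\{Lv'(0)I+P_GD\}/2$ gives
\[
P_GB=P_G\sum_i\mu_i\big(\xi_i\xi_i^T-|z_i|^{-2}I\big)-\nabla U(0).
\]
By \eqref{latent} and (F4), the expected norm of this matrix under any $P_\Omega$ is at most $CMR^3p+\sqrt{2\Lambda\Delta}\le e^{C\ell}$. Markov's inequality and a union bound over the iterations complete the proof of \eqref{trajectory}.

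\emph{Step 5: the scalar updates.}
We apply Lemma \ref{lem:gauss} at states satisfying \eqref{trajectory}. For $\xi_i$, the mean is zero, and the hypothesis of that lemma holds with
\[
\vartheta^{-1}=\tr(V_i^{-1})/\tau_i^2\le C\big(R^2\|\Omega\|_F^2+R^4p\big)\le p(\kappa\ell')^C .
\]
For $\Omega$, the conditional precision $J$ is the sum of the quadratic form $H\mapsto\|H\Xi\|_F^2$ and a diagonal matrix with entries at least $L$. On $\calC$, this form is at most $\Gamma\|H\|_F^2$; see \eqref{rip}. Hence $J\succeq\{L/(L+\Gamma)\}\diag(J_{ee})$, and we may take $\vartheta^{-1}=N(1+\Gamma/L)\le pd(\kappa\ell')^C$. The conditional mean $\bar u$ satisfies $\bar u^TJ\bar u\le\|P_GB\|_F^2\le e^{C\ell'}$.

It follows that $p(\kappa\ell')^C$ updates of each $\xi_i$ and $pd(\kappa\ell')^C$ updates of $\Omega$ make each Gaussian draw accurate to $\eta/\{4T(M+1)\}$. Coupling the draws one after another, the entrywise and two-block samplers agree up to time $T$ except with probability $\eta/2$. The number of operations is at most
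\[
CT\big\{Mp(d+\log p)+pdM\big\}(\kappa\ell')^C\le\nu pd(\kappa\ell')^{C},
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
By Lemma \ref{lem:transfer}(a), it suffices to estimate $\tilde Z_G$ and $\tilde Z_G/\tilde Z_{G'}$. For a nonempty set $F$ of coordinates, let $e^{-V}$ be the marginal density of $u_F$ under $\tilde\pi_G$. If $F$ contains all coordinates, then $e^{-V(0)}=e^{-U(0)}/\tilde Z_G$, where $U(0)=Lp\,v(0)/2$ is known. If $F=G\setminus G'$, then $e^{-V(0)}=\tilde Z_{G\cap G'}/\tilde Z_G$, and likewise with the graphs exchanged. It is therefore enough to estimate $e^{-V(0)}$ with success probability $7/8$. We use Gaussian cooling \citep{cousins}.

By Lemma \ref{lem:transfer}(b), $\bbE\|u_F\|^2\le C\min(|F|,p)$ and $N\le C\Lambda p$. By (F4), both $V(0)-\min V$ and $|F|$ are then at most $\Delta_F:=C\Lambda\min(|F|,p)$. For $s\ge0$, let $\bbE_s$ refer to $\tilde\pi_G$ tilted by $\exp(-s\|u_F\|^2/2)$, and let $\phi(s)=\log\bbE\exp(-s\|u_F\|^2/2)$. The tilted marginal of $u_F$ is $(\rho+s)$-strongly log-concave, so (F4) and (F2) give
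\[
\bbE_s\|u_F\|^2\le\frac{6\Delta_F}{\rho+s},\qquad\phi''(s)=\frac14\Var_s\big(\|u_F\|^2\big)\le\frac{6\Delta_F}{(\rho+s)^2}.
\]
For a standard normal vector $\zeta$, we have $(s/2\pi)^{|F|/2}e^{\phi(s)}=\bbE e^{-V(\zeta/\sqrt s)}$. By Jensen's inequality and smoothness, this is at least $\exp\{-V(0)-\Lambda|F|/(2s)\}$. By convexity and (F4), it is at most $\exp\{-V(0)+\Lambda\Delta_F/s\}$. So it suffices to estimate $e^{\phi(s)}$ at some $s\ge\Lambda\Delta_F/\epsilon$.

Let $\rho+s_i=\rho(1+1/r)^i$ with $r=\lceil C\Delta_F\ell/\epsilon^2\rceil$. The required value of $s$ is reached at an index $i_*=O(r\ell)$. Take independent draws $u^{(i)}$ from the law tilted by $s_i$, for $0\le i<i_*$. Then
\[
\prod_{i<i_*}\exp\big\{-(s_{i+1}-s_i)\|u_F^{(i)}\|^2/2\big\}
\]
has mean $e^{\phi(s_{i_*})}$. Since $s_{i+1}-s_i=(\rho+s_i)/r$, the ratio of its second moment to its squared mean is
\[
\exp\sum_{i<i_*}\big\{\phi(2s_{i+1}-s_i)-2\phi(s_{i+1})+\phi(s_i)\big\}\le\exp(6\Delta_Fi_*/r^2)\le1+\epsilon^2/16 .
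\]
By Chebyshev's inequality, the relative error is at most $\epsilon$ with probability at least $15/16$. We generate the draws by the claim in the previous proof, with $\eta=1/(16i_*)$, so that $\ell'\le C\ell$. The success probability is then at least $7/8$. Since $i_*\le C\kappa^2\nu\min(|F|,p)\ell^2/\epsilon^2$, the stated costs follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
In case (i), put $K=1$ and $\Omega_0=I$. Choose a smooth function $f$ on $\bbR$ such that $f(t)=-\log t$ on $[1/(4K),3K]$, $f''\ge c_K$ everywhere, and $g(t)=f'(t)-t$ has compact support. Let $\pi_*$ be the law obtained from \eqref{target} by replacing $\det(\Omega)^{\nu/2}I(\Omega\succ0)$ with $\exp\{-\frac\nu2\tr f(\Omega)\}$. It is $c_K\nu$-strongly log-concave on $\bbM_G$. Let $\bar\Omega$ be its mean.

\emph{Step 1: fluctuations.}
By \citet{harge}, if $x$ is $\rho'$-strongly log-concave, then $\bbE\varphi(x-\bbE x)\le\bbE\varphi(\zeta/\sqrt{\rho'})$ for every convex $\varphi$, where $\zeta$ is standard normal. By \citet{bandeira}, a standard normal element of $\bbM_G$ has expected spectral norm at most $C\sqrt{d+\log p}$. Together with (F2) and the lower bound on $\nu$, these results give
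\begin{equation}\label{fluct}
\bbE_{\pi_*}\|\Omega-\bar\Omega\|^2\le C_K\frac{d+\log p}\nu,\qquad\pi_*\Big\{\|\Omega-\bar\Omega\|>\frac1{4K}\Big\}\le e^{-c_K\nu}.
\end{equation}
Write $g(\Omega)=\int e^{\ii s\Omega}\hat g(s)\,ds$. The second derivative of $e^{\ii s\Omega}$ in a symmetric direction $H$ has norm at most $s^2\|H\|^2$. Taylor's formula about $\bar\Omega$ therefore yields $\|\bbE_{\pi_*}f'(\Omega)-f'(\bar\Omega)\|\le C_K(d+\log p)/\nu$. The gradient of $\log\pi_*$ has mean zero, so
\begin{equation}\label{meaneq}
P_Gf'(\bar\Omega)+\nu^{-1}\lambda\circ\bar\Omega=-P_G\Sigma_0-W,\qquad\|W\|_{\max}\le\|P_G(D/\nu-\Sigma_0)\|_{\max}+C_K\frac{d+\log p}\nu,
\end{equation}
for some $W\in\bbM_G$. Here $\lambda\circ\Omega$ has entries $\lambda_{jk}\omega_{jk}$ off the diagonal and zeros on it.

\emph{Step 2: location of the mean.}
We show that $\|\bar\Omega-\Omega_0\|\le1/(4K)$. In case (i), $\pi_*$ is invariant under conjugation by diagonal sign matrices, so $\bar\Omega$ is diagonal. Then \eqref{meaneq} reads $f'(\bar\omega_{jj})=f'(1)-W_{jj}$, and the assertion follows from $f''\ge c$.

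In case (ii), we use a fixed point argument as in \citet{ravikumar}. The left side of \eqref{meaneq} is the gradient of a strictly convex function on $\bbM_G$, so the equation has at most one solution for the given $W$. Let $H\in\bbM_G$ satisfy $\|H\|_{\max}\le r:=1/(4K^4d)$. Then $\|H\|\le\|H\|_\infty\le1/(4K)$ and $\|(\Omega_0+H)^{-1}\|_\infty\le2K$. Moreover,
\[
-f'(\Omega_0+H)=(\Omega_0+H)^{-1}=\Sigma_0-\Sigma_0H\Sigma_0+E(H),\qquad E(H)=\Sigma_0H\Sigma_0H(\Omega_0+H)^{-1},
\]
and $\|E(H)\|_{\max}\le2K^3dr^2=r/(2K)$. The matrix $\Omega_0+H$ solves \eqref{meaneq} exactly when
\[
P_G(\Sigma_0H\Sigma_0)=P_GE(H)-W-\nu^{-1}\lambda\circ(\Omega_0+H).
\]
The hypotheses make $\|W\|_{\max}+2K^2/\nu\le r/(2K)$, so all entries on the right are at most $r/K$ in absolute value. By (A2), inverting the linear map on the left gives a continuous map of $\{H\in\bbM_G:\|H\|_{\max}\le r\}$ into itself. Brouwer's theorem provides a fixed point, and uniqueness identifies it with $\bar\Omega-\Omega_0$.

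\emph{Step 3: transfer to $\pi_G$.}
For $t\ge0$, let
\[
\calB_t=\Big\{\Omega:\spec(\Omega)\subset\Big[\frac{2-t}{4K},\,2K+\frac t{4K}\Big]\Big\},\qquad F(t)=\pi_G(\calB_t).
\]
By \eqref{fluct} and Step 2, $\pi_*(\calB_0)\ge1-\eta$ with $\eta=e^{-c_K\nu}$.

Since $\Sigma_0\succeq I/K$ and $\|P_G(D/\nu-\Sigma_0)\|\le1/(2K)$, we have $\tr(D\Omega)\ge\nu\tr(\Omega)/(2K)$ for positive definite $\Omega\in\bbM_G$. In particular, $Z_G<\infty$. Differentiating the constant function $s\mapsto s^N\int h_G(s\Omega)\,d\Omega$ at $s=1$ gives $\bbE_{\pi_G}\tr(D\Omega)\le\nu p+2N$. Hence $\bbE_{\pi_G}\tr\Omega\le C_Kp$, and Markov's inequality gives $F(t)\ge1-C_Kp/t$ for $t\ge2$.

The densities $\pi_G$ and $\pi_*$ are proportional on $\calB_1$, so $F(0)/F(1)\ge1-\eta$. The density $\pi_G$ is log-concave, and the set $\{(\Omega,t):\Omega\in\calB_t\}$ is convex. By Pr\'ekopa's theorem, $F$ is log-concave. Consequently, for $t\ge2$,
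\[
F(0)\ge(1-\eta)^tF(t)\ge1-t\eta-C_Kp/t .
\]
Taking $t=\eta^{-1/2}$ gives $1-F(0)\le C_Kp\sqrt\eta\le\epsilon/\kappa^2$. Finally, $\sigma^2\lambda_{jk}\le4K^3\le\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
The diagonal entries of $\Sigma_*$ are at most $K$. Bernstein's inequality and a union bound give $\|S-\Sigma_*\|_{\max}\le C_K\{\log(p/\epsilon)/n\}^{1/2}$ with probability at least $1-\epsilon$. Since $\|D/\nu-\Sigma_*\|_{\max}\le\|S-\Sigma_*\|_{\max}+C_K/n$, Theorem \ref{thm:spec}(ii) applies on this event. The sampler uses only $P_GD$, which is computed in $O(npd)$ operations. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:joint}]
Each update preserves the augmented joint law, whose marginal is proportional to $w\tilde h_G$. Multiply the first inequality in Lemma \ref{lem:transfer}(a) by $w$, integrate over $\beta$, and sum over $\gamma$ and $G$. This proves the first assertion.

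For the second, fix any graph $G$ and consider the map $H\mapsto P_G\{I-\Sigma_*+H^2(I+H)^{-1}\}$. It sends $\{H\in\bbM_G:\|H\|_\infty\le1/4\}$ into itself, because $1/6+1/12=1/4$. At a fixed point, $\Omega_0=I+H$ satisfies $P_G\Sigma_0=P_G\Sigma_*$, and (A2) holds with $K=9/2$. The event in the previous proof does not depend on $G$, so on that event Theorem \ref{thm:spec}(ii) applies to all $G\in\calG$ simultaneously.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $m=R^2$ and $\theta=\nu/L\in[1/(5\kappa),1/(4\kappa)]$. There are real numbers $\alpha_0,\alpha_1$ and points $z_k=\mu_k+\ii\tau_k$ with $\tau_k>0$, $1\le k\le m$, such that
\[
v(t)=\sum_{k=1}^m\log|t-z_k|^2+t^2+\alpha_1t+\alpha_0
\]
has the following properties.
\begin{enumerate}
\item[(a)] $|v(t)+\theta\log t|\le e^{-2\ell}$ for $t\in[1/(2\kappa),2]$.
\item[(b)] $\theta/10\le v''(t)\le C\kappa$ for all $t\in\bbR$.
\item[(c)] $\tau_k\ge c/R$, $|\mu_k|\le CR^2\tau_k$, and $\sum_k|t-z_k|^{-2}\le CR^2$ for all $t\in\bbR$.
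\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
\emph{Step 1: a smooth convex function.}
Let $v_0(t)=t^2+m\log(1+t^2/R^2)$. Direct differentiation gives $7/4\le v_0''\le4$. Let $\varphi$ be the probability density on $(-1,1)$ proportional to $\exp\{-1/(1-t^2)\}$, which satisfies $|\varphi^{(k)}|\le C^{k+1}k!^2$. Let $\chi$ be the convolution of the indicator of $[3/(8\kappa),5/2]$ with $8\kappa\varphi(8\kappa\,\cdot)$. Then $0\le\chi\le1$, $\chi=1$ on $[1/(2\kappa),2]$, and $\chi=0$ outside $[1/(4\kappa),3]$.

Put $g(t)=\chi(t)\{\theta/t^2-v_0''(t)\}$. We have $\int\chi\theta/t^2\le1$ and $3\le\int\chi v_0''\le12$. Hence $-\int g\ge2$, $\int|g|\le13$ and $|\int tg|\le39$. The numbers $a_\pm=\frac12(-\int g\mp\frac1{20}\int tg)$ are thus positive and bounded. The function
\[
g(t)+a_+\varphi(t-20)+a_-\varphi(t+20)
\]
has zero integral and zero first moment, so it is the second derivative of a function $\psi$ supported in $[-21,21]$. By construction,
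\[
|\psi|+|\psi'|\le C,\qquad|\psi''|\le C\kappa,\qquad\theta/9\le(v_0+\psi)''\le C\kappa .
\]
On $[1/(2\kappa),2]$, the function $v_0+\psi$ differs from $-\theta\log t$ by an affine function. Leibniz's rule and Cauchy's estimates for $v_0''$ give $|\psi^{(k)}|\le C(C\kappa)^kk!^2$ for all $k$.

\emph{Step 2: a polynomial.}
The $2\pi$-periodic function $f(x)=\exp\psi\{R\tan(x/2)\}$ lies between two positive absolute constants, and it equals one for $1\le|x|\le\pi$. For $|x|\le1$, the $k$th derivative of $R\tan(x/2)$ is at most $CRk!$ in absolute value. Fa\`a di Bruno's formula then gives $|f^{(k)}|\le C(C\kappa R)^kk!^2$. Thus the $j$th Fourier coefficient of $f$ is at most $C(C\kappa Rk^2/|j|)^k$ in absolute value, for every $k\ge1$.

Let $f_m$ be the Fourier partial sum of degree $m$, and take $k=\lceil20\ell\rceil$. Then
\[
\|f-f_m\|_{C^2}\le CR^6(C\kappa k^2/R)^k\le C\,C_0^6e^{18\ell}(C/C_0)^{20\ell}\le c_1e^{-2\ell},
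\]
where $C$ does not depend on $C_0$, and $c_1$ can be made arbitrarily small by increasing $C_0$. In particular, $c\le f_m\le C$.

Set $x(t)=2\arctan(t/R)$, so that $e^{\ii x(t)}=(R+\ii t)/(R-\ii t)$. Then
\[
Q(t)=(1+t^2/R^2)^mf_m\{x(t)\}
\]
is a real polynomial that is positive on $\bbR$. Its degree is exactly $2m$, because $f_m(\pi)>0$. Let $z_1,\ldots,z_m$ be its roots in the upper half plane. We have
\[
\log Q(t)+t^2=v_0(t)+\psi(t)+\log\big[1+e^{-\psi(t)}(f_m-f)\{x(t)\}\big].
\]
The last term is bounded by $Cc_1e^{-2\ell}$, and its second derivative is bounded by $Cc_1\kappa e^{-2\ell}\le Cc_1/\kappa$. Choose $\alpha_0$ and $\alpha_1$ to absorb the leading coefficient of $Q$ and to cancel the affine function from Step 1. For small $c_1$, this proves (a) and (b).

\emph{Step 3: the roots.}
Put $w=e^{\ii x(t)}$ and $w_k=(R+\ii z_k)/(R-\ii z_k)$. Then
\[
|w-w_k|^2=\frac{4R^2|t-z_k|^2}{(R^2+t^2)|R-\ii z_k|^2},\qquad1-|w_k|^2=\frac{4R\tau_k}{|R-\ii z_k|^2}.
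\]
Hence $f_m\{x(t)\}=|Q_0(w)|^2$, where $Q_0$ is a constant multiple of $\prod_k(w-w_k)$. Since $c\le|Q_0|\le C$ on the unit circle, Bernstein's inequality for polynomials gives $|Q_0'/Q_0|\le Cm$ there. Therefore
\[
\frac{R^2+t^2}R\sum_k\frac{\tau_k}{|t-z_k|^2}=\sum_k\frac{1-|w_k|^2}{|w-w_k|^2}=2\operatorname{Re}\frac{wQ_0'(w)}{Q_0(w)}-m\le CR^2 .
\]
Taking $t=\mu_k$ gives $\tau_k\ge c(R^2+\mu_k^2)/R^3$, which implies the first two bounds in (c). The last display also gives $\sum_k\tau_k|t-z_k|^{-2}\le CR$, and the third bound follows from $\tau_k\ge c/R$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose (A1) holds with $\sigma=1$.
\begin{enumerate}
\item[(a)] $\int|\tilde h_G-h_G|\le C\epsilon Z_G$. Hence $|\tilde Z_G/Z_G-1|\le C\epsilon$, and $\tilde\pi_G$ is within total variation distance $C\epsilon$ of $\pi_G$.
\item[(b)] $\bbE_{\tilde\pi_G}\sum_k\omega_{jk}^2\le C$ for every $j$. Moreover, $d\le C\Lambda$ and $U(0)-\min U\le C\Lambda p$.
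\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $\calB$ and $\calB'$ consist of the matrices in $\bbM_G$ with spectrum in $[1/\kappa,1]$ and in $[1/(2\kappa),2]$, respectively. By Theorem \ref{thm:rep}(i) and (A1),
\[
\tilde\pi_G(\calB'\setminus\calB)\le2\epsilon\kappa^{-2}\,\tilde\pi_G(\calB).
\]
Let $f=\{1-2\kappa\operatorname{dist}(\Omega,\calB)\}_+$, with distance in the Frobenius norm. This function equals one on $\calB$ and zero outside $\calB'$. By (F2),
\[
\tilde\pi_G(\calB)\{1-\tilde\pi_G(\calB')\}\le\Var_{\tilde\pi_G}f\le4\kappa^2\rho^{-1}\tilde\pi_G(\calB'\setminus\calB).
\]
Since $\rho\ge1/20$, the two displays give $\tilde\pi_G(\calB)\ge1-C\epsilon$. Thus both $h_G$ and $\tilde h_G$ have all but a fraction $C\epsilon$ of their mass on $\calB$, where their ratio lies in $[e^{-\epsilon},e^\epsilon]$. This proves (a).

The Euclidean norm of the $j$th row is a $1$-Lipschitz function of $\Omega$, so its variance is at most $20$. It is at most one on $\calB$, which has probability at least $1/2$. Its second moment is therefore bounded by an absolute constant. Summing over $j$ and using (F4) gives $U(0)-\min U\le C\Lambda p$. Finally, integration by parts gives, for each coordinate $e$,
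\[
1=\{\bbE(u_e\partial_eU)\}^2\le\bbE u_e^2\cdot\bbE(\partial_eU)^2=\bbE u_e^2\cdot\bbE\partial_e^2U\le\Lambda\,\bbE u_e^2 .
\]
Summing over the $d$ free entries in the row of a vertex of maximum degree gives $d\le C\Lambda$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\calC$ be as in \eqref{goodset}, with $\Gamma$ such that $P_\Omega(\calC)\ge1/2$ and $2\sum_iV_i\preceq\Gamma I$ for all $\Omega\in\bbM_G$. Take any weights $s_e\ge0$, condition the tilted augmented law on $\Xi\in\calC$, and let $\pi^\circ$ be its $\Omega$-marginal. Suppose $\mu$ has a bounded density relative to $\pi^\circ$, and let $\mu'$ be its image under one iteration of the two-block sampler for the conditioned law. Then
\[
\KL(\mu'\|\pi^\circ)\le\Big(1+\frac\rho{8\Gamma}\Big)^{-1}\KL(\mu\|\pi^\circ).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $P^\circ_\Omega=P_\Omega(\cdot\mid\calC)$. Let $g$ be the density of the intermediate draw $\Xi$ relative to its stationary law; it is bounded. The new state has density $f(\Omega)=\int g\,dP_\Omega^\circ$ relative to $\pi^\circ$. Given the new state $\Omega$, the law of $\Xi$ is $Q_\Omega=gP^\circ_\Omega/f(\Omega)$. Write $k(\Omega)=\KL(Q_\Omega\|P^\circ_\Omega)$. The data processing inequality and the chain rule give
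\begin{equation}\label{chain}
\KL(\mu\|\pi^\circ)\ge\bbE(g\log g)=\KL(\mu'\|\pi^\circ)+\bbE_{\mu'}k(\Omega),
\end{equation}
where the middle expectation is under the stationary law.

We now bound $\nabla\log f$ in terms of $k$. Fix $\Omega$, and fix $H\in\bbM_G$ with $\|H\|_F=1$. Put $A_i=\Omega-\mu_iI$. The set $\calC$ is compact and does not depend on $\Omega$, so we may differentiate under the integral sign:
\[
\langle\nabla\log f(\Omega),H\rangle=\bbE_{P^\circ_\Omega}s_H-\bbE_{Q_\Omega}s_H,\qquad s_H(\Xi)=\sum_i\langle H\xi_i,A_i\xi_i\rangle .
\]
In the variables $V_i^{-1/2}\xi_i$, the law $P^\circ_\Omega$ is a standard Gaussian restricted to a convex set. By (F3), there is a coupling of $\Xi\sim Q_\Omega$ and $\Xi'\sim P^\circ_\Omega$ such that $\delta_i=\xi_i-\xi_i'$ satisfies
\[
\bbE\sum_i\delta_i^TV_i^{-1}\delta_i\le2k(\Omega).
\]
We split the difference asymmetrically:
\begin{equation}\label{split}
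s_H(\Xi)-s_H(\Xi')=\sum_i\langle H\xi_i,A_i\delta_i\rangle+\sum_i\langle\delta_i,HA_i\xi_i'\rangle .
\end{equation}
This form does not contain $A_i\xi_i$, for which we have no bound under $Q_\Omega$.

For the first sum, row $j$ of $H$ is supported on $j$ and its neighbors. Hence, on $\calC$,
\begin{equation}\label{rip}
\sum_i\|H\xi_i\|^2=\|H\Xi\|_F^2\le\max_j\|\Xi_{[j]}\|^2\,\|H\|_F^2\le\Gamma\|H\|_F^2 .
\end{equation}
Since $A_i^2\preceq V_i^{-1}$, the first sum in \eqref{split} has expectation at most $\{2\Gamma k(\Omega)\}^{1/2}$ in absolute value.

For the second sum, we use $P^\circ_\Omega\le2P_\Omega$ and $A_iV_iA_i\preceq I$ to obtain
\[
\bbE\sum_i\|V_i^{1/2}HA_i\xi_i'\|^2\le2\sum_i\tr(V_iHA_iV_iA_iH)\le2\tr\Big(H^2\sum_iV_i\Big)\le\Gamma .
\]
By the Cauchy--Schwarz inequality, the second sum obeys the same bound as the first. Taking the supremum over $H$ yields $\|\nabla\log f(\Omega)\|_F^2\le8\Gamma k(\Omega)$.

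Finally, $\pi^\circ$ is proportional to $\tilde\pi^s(\Omega)P_\Omega(\calC)$. The first factor is $\rho$-strongly log-concave by Theorem \ref{thm:rep}(ii), and the second takes values in $[1/2,1]$. So (F1) gives
\[
\KL(\mu'\|\pi^\circ)\le\rho^{-1}\bbE_{\mu'}\|\nabla\log f\|_F^2\le\frac{8\Gamma}\rho\,\bbE_{\mu'}k(\Omega).
\]
Combining this with \eqref{chain} proves the lemma.
\end{proof}

The last lemma is a standard consequence of viewing Gaussian Gibbs updates as projections \citep{amit,leventhal}. We include the short proof.

\begin{lemma}\label{lem:gauss}
Run the scalar Gibbs sampler for $N_k(\bar x,J^{-1})$ from zero, choosing coordinate $e$ with probability $q_e>0$. If $J\succeq\vartheta\diag(J_{ee}/q_e)$, then after $t$ updates the total variation distance to the target is at most $2(k+\bar x^TJ\bar x)^{1/2}e^{-\vartheta t/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]In the variables $y=J^{1/2}(x-\bar x)$, an update maps $y$ to $(I-\Pi_e)y+\Pi_e\zeta$. Here $\zeta$ is standard normal, and $\Pi_e$ projects onto the $e$th column of $J^{1/2}$. Given the sequence of coordinates, $y_t\sim N(Ey_0,I-EE^T)$, where $E$ is the product of the matrices $I-\Pi_e$.

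The hypothesis says that $\sum_eq_e\Pi_e\succeq\vartheta I$. Hence $r^2=\|Ey_0\|^2+\|E\|_F^2$ has expectation at most $(\|y_0\|^2+k)e^{-\vartheta t}$. If $r\le1/2$, the divergence of the conditional law of $y_t$ from $N(0,I)$ is at most $r^2/2$. By Pinsker's inequality, the conditional total variation distance is at most $2r$, and this bound is trivial when $r>1/2$. Averaging over the sequence of coordinates completes the proof.
\end{proof}

\end{document}
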